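\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Unif}{\mathsf{Unif}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact simulation of annual flood losses from a bounded number of individual claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Return levels for a flood-insurance portfolio are estimated by repeatedly simulating annual totals of a large number, $n$, of independent losses. Barlow and Sherlock made the cost of a replicate independent of $n$ by sampling from a concentration bound in place of the true distribution, which widens the prediction intervals. We ask how many of the losses must be simulated if the total is to have exactly its true distribution. On average, a bounded number suffices, whatever the size of the portfolio, the insured values and the flood probabilities. We require only that each damage ratio has a known mean and a known uniform component; the rest of its distribution is arbitrary and is accessed solely by sampling. If either requirement is dropped, order $n$ simulated losses are necessary. A second algorithm, after one pass over the portfolio, produces exact replicates in an expected time that does not depend on $n$ and is logarithmic in the ratio of the largest insured value to the smallest. Both rest on a trigonometric identity which allows a smooth random variable to absorb a centred one, usually without the latter being simulated.
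\end{abstract}

\section{Introduction}
\label{sec.intro}

A flood insurer sets its capital by the annual loss that is exceeded once in 200 years on average. To estimate this and other return levels, a catastrophe model supplies thousands of hypothetical years of floods. A loss is simulated for every property exposed to every flood, the losses are totalled by year, and the totals are ranked. Prediction intervals come from repeating the loss simulation hundreds of times.

\citet{BS} avoid the property-by-property simulation. They prove a version of the inequality of \citet{Bennett} that allows for differing upper bounds, regard the bound as a distribution, and sample each annual total from it. For their largest portfolio, hours of simulation become seconds. In exchange, the intervals for their standard portfolio are between $1.5$ and $5.1$ times as wide as those from direct simulation.

One might expect some such exchange to be unavoidable, since the distribution of the total depends on every detail of every loss distribution. This article asks whether it is: \emph{how many of the individual losses must be simulated to obtain one exact realisation of their sum?}

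\subsection{Simulating an annual loss}
\label{sec.model}

Fix a year, and index by $i=1,\dots,n$ the combinations of an insured property and a flood; we call these \emph{risks}. The total loss is
\begin{equation}
\label{eq.total}
T=\sum_{i=1}^n b_iI_iD_i,
\end{equation}
where $b_i>0$ is the insured value, $I_i\sim\mathsf{Bernoulli}(p_i)$ indicates a claim, $D_i\in[0,1]$ is the \emph{damage ratio}, and all the variables are independent. We suppose that, for some $\eta\in(0,1)$ and $\gamma\in(0,1]$,
\begin{equation}
\label{eq.mixture}
D_i\sim\eta\,\Unif(a_i,a_i+\gamma)+(1-\eta)\,Q_i,
\end{equation}
where $0\le a_i\le1-\gamma$ and $Q_1,\dots,Q_n$ are arbitrary distributions on $[0,1]$. This covers the beta damage ratios of Barlow and Sherlock; see Section \ref{sec.return}.

An algorithm is given $\eta$, $\gamma$ and, for each risk, $b_i$, $p_i$, $a_i$ and $\mu_i=\E[D_i]$. It can learn more about $Q_i$ only by making a \emph{draw}, that is, by requesting an independent realisation from $Q_i$. It is \emph{exact} if, for all $Q_1,\dots,Q_n$ consistent with this information, it terminates almost surely and its output has the distribution of $T$. Direct simulation makes $(1-\eta)\sum_ip_i$ draws on average.

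Running times refer to the real-number model of \citet{Devroye86}, in which an arithmetic operation, an elementary function, a table look-up, a uniform variate or a draw takes unit time. From Chapters III, IX and X of that book we use two facts. Binomial, Poisson, geometric and beta variates can be generated in uniformly bounded expected time. A distribution on $k$ points can be sampled in constant time after an $\calO(k)$ set-up.

\subsection{Bounds, approximations and exact samplers}

Sharper tail bounds, such as those of \citet{Bentkus} and \citet{AM}, can reduce the conservatism of sampling from a bound but do not remove it. The recursion of \citet{Panjer} and Fourier methods \citep[for a recent example, see][]{RG} approximate the distribution of a continuous total on a grid, and need the individual distributions in full. Risks without a claim can be skipped exactly by means of Poisson proposals \citep[e.g.,][]{BNV}, but each claim that does occur is still simulated.

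The closest earlier work is that of \citet[Section XIV.4]{Devroye86} and \citet{Devroye88}, where certain sums of identically distributed variables are generated exactly at an expected cost that is bounded in $n$. Those methods use analytic knowledge of the common distribution, through its characteristic function or the density of the sum. Likewise, the exact samplers of \citet{Chi} for infinitely divisible variables use an explicit L\'evy density. Exact simulation from samples of an unknown distribution is the subject of the Bernoulli-factory literature \citep{KO,NP,Huber}. Our algorithms are factories in that sense, with $n$ unknown distributions in place of an unknown coin. We know of no earlier exact method that makes $o(n)$ draws in the setting of Section \ref{sec.model}, even when the risks are identical.

\subsection{Contribution of this article}

The main result, Theorem \ref{thm.main}, is that $T$ can be simulated exactly with $\calO(\eta^{-3}\gamma^{-4})$ draws on average, uniformly in $n$, the $b_i$, the $p_i$ and the $Q_i$. The variances need not be known. The running time per replicate can also be made independent of $n$. Theorem \ref{thm.lower} shows that order $n$ draws are necessary if the means are known only approximately, however closely, or if the uniform component is absent.

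Section \ref{sec.theory} describes the method and states the results, which are proved in the appendices. Section \ref{sec.examples} evaluates the cost in two examples, Section \ref{sec.return} treats return levels, and Section \ref{sec.discussion} discusses the origins of the ingredients and the limitations of the results.

\section{Exact sums from few draws}
\label{sec.theory}

Let $X_1,\dots,X_n$ be independent, with $\E[X_i]=0$, $\mathsf{Var}[X_i]=\sigma_i^2$ and $|X_i|\le c_i$. The $c_i>0$ are known, and a draw is now an independent copy of some $X_i$. Write
\[
S_n=\sum_{i=1}^nX_i,\qquad C=\sum_{i=1}^nc_i^2,\qquad v=\sum_{i=1}^n\sigma_i^2 .
\]
We first simulate $S_n$ plus independent smooth noise. We then show that suitable noise is already present in the uniform components of \eqref{eq.mixture}, so that none need be added.

If $\phi$ is the standard normal density, Jensen's inequality gives $\E[\phi(y-X_i)]\ge e^{-\sigma_i^2/2}\phi(y)$. Thus, when $X_i$ is small, adding it to a normal variable can be replaced, with high probability, by doing nothing. The difficulty is to sample from what is left over, and to leave noise that can absorb the next variable. The following identity does both. Here $\sinc t=(\sin t)/t$, with $\sinc0=1$.

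\begin{lemma}
\label{lem.step}
Let $f$ be a twice continuously differentiable density and let $\omega>0$ be such that $\tilde f=f+f''/\omega^2$ is also a density. Let $\E[X]=0$ and $|X|\le c\le\pi/(2\omega)$. For $|x|\le c$, put $w(x)=\sinc(\omega c)/\sinc(\omega x)$ and
\[
q_0(x)=w(x)\cos\omega x-\cos\omega c,\quad q_1(x)=1-w(x),\quad q_2(x)=w(x)(1-\cos\omega x).
\]
These are non-negative and sum to $1-\cos\omega c$. Let $W_x$ have density proportional to $|\sin\omega(x-u)|$ for $u$ between $0$ and $x$, with $W_0=0$. Then, for all $y$,
\begin{multline}
\label{eq.step}
\E[f(y-X)]=\cos(\omega c)f(y)\\
+\E\bigl[q_0(X)f(y)+q_1(X)f(y-X)+q_2(X)\tilde f(y-W_X)\bigr].
\end{multline}
\end{lemma}

To iterate \eqref{eq.step} we need a family of densities in which each $\tilde f$ is a mixture of members of the family.

\begin{definition}
An \emph{absorber} of variance $\tau^2$ is a countable family of symmetric densities $f_s$, with finite variances $v_s\ge\tau^2$, and an initial state $s_0$ with $v_{s_0}=\tau^2$. Each state is \emph{live} or \emph{spent}. For a live state, $f_s$ is twice continuously differentiable and there are $\omega_s>0$ and transition probabilities $P(s,\cdot)$ such that
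\begin{equation}
\label{eq.absorber}
f_s+\frac{f_s''}{\omega_s^2}=\sum_{s'}P(s,s')f_{s'}
\qquad\mbox{and}\qquad
\omega_s^2\le\frac{2v_s-\tau^2}{\tau^4}.
\end{equation}
\end{definition}

\begin{algo}
\label{alg}
Set $A=0$ and $s=s_0$. For $i=1,\dots,n$, leaving the loop as soon as $s$ is spent, do the following with $\omega=\omega_s$ and $c=c_i$.
\begin{enumerate}
\item If $\omega c>\pi/2$, draw $X_i$ and add it to $A$.
\item If $\omega c\le\pi/2$, do nothing with probability $\cos\omega c$. Otherwise draw $X_i=x$ and choose among three actions, with probabilities proportional to $q_0(x)$, $q_1(x)$ and $q_2(x)$: do nothing; add $x$ to $A$; add $W_x$ to $A$ and move $s$ according to $P$.
\end{enumerate}
Return $A+\xi+S'$, where $\xi\sim f_s$ and $S'$ is an independent realisation of the sum of any variables that the loop did not reach.
\end{algo}

\begin{theorem}
\label{thm.absorb}
The output of Algorithm \ref{alg} has the distribution of $S_n+\xi_0$, where $\xi_0\sim f_{s_0}$ is independent of $S_n$. If $\Omega_i$ is the value of $\omega$ at step $i$, or $0$ if that step is not reached, then
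\begin{equation}
\label{eq.omega}
\E[\Omega_i^2]\le\frac1{\tau^2}\Bigl(1+\frac2{\tau^2}\sum_{l<i}\sigma_l^2\Bigr).
\end{equation}
The expected number of draws made in the loop is at most
\begin{equation}
\label{eq.cost}
\frac12\sum_{i=1}^nc_i^2\,\E[\Omega_i^2]\le\frac{C}{2\tau^2}\Bigl(1+\frac{2v}{\tau^2}\Bigr).
\end{equation}
\end{theorem}

We use two absorbers.

\begin{lemma}
\label{lem.absorbers}
(i) The densities $f_j(x)\propto x^{2j}\phi(x/\tau)$, $j\ge0$, started from $j=0$, form an absorber with no spent states. It has $\omega_j^2=(4j+1)/\tau^2$, $P(j,j-1)=2j/(4j+1)$ and $P(j,j+1)=(2j+1)/(4j+1)$.

(ii) Let $N\ge4$ be an integer and $L>0$. For integers $j,m\ge0$ with $j+m\le N$, let
\[
f_{j,m}(x)\propto x^{2j}(1-x^2/L^2)^m,\qquad|x|<L .
\]
Started from $(0,N)$, with $(j,m)$ live when $m\ge2j+3$, these form an absorber of variance $\tau^2=L^2/(2N+3)$ with $\omega_{j,m}^2\le(4j+1)/\tau^2$. Each move increases $j$ by at most $2$, and at least $(N-2)/6$ moves are needed to reach a spent state.
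\end{lemma}

Part (i) already gives exact realisations of $S_n+\mathsf N(0,\tau^2)$, for any bounded variables with known means, at the cost \eqref{eq.cost}. A sum of bounded losses has no normal component, however. The \emph{beta absorber} of part (ii) has bounded support, and a sum of uniform variables very nearly contains it.

\begin{lemma}
\label{lem.uniforms}
Let $N\ge4$ and let $U_1,\dots,U_{2N}$ be independent $\Unif(-h,h)$ variables. Write $U_k=h\varepsilon_k/2+U_k'$, where $\varepsilon_k$ is the sign of $U_k$, so that $U_k'\sim\Unif(-h/2,h/2)$ is independent of $\varepsilon_k$. Then the density $r$ of
\begin{equation}
\label{eq.R}
R=\frac h2\sum_{k=1}^{2N}\varepsilon_k+U_1'+U_2'
\end{equation}
satisfies $r\ge(1-1/N)f_{0,N}$, where $L=Nh$. For this $L$, $\tau^2\ge Nh^2/3$.
\end{lemma}

A bound $r\ge\theta f$ between two known densities is used by \emph{splitting}. We simulate $R\sim r$ and, with probability $\theta f(R)/r(R)$, declare a success and replace $R$ by a fresh variable with density $f$. This preserves the distribution of $R$, and success has probability $\theta$. The fresh variable can then serve as $\xi_0$ in Theorem \ref{thm.absorb}.

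The uniform components of the claims can therefore be used to absorb everything else. This gives the main result.

\begin{theorem}
\label{thm.main}
Let $T$ be as in \eqref{eq.total} and \eqref{eq.mixture}.
\begin{enumerate}
\item[(i)] There is an exact algorithm that makes at most $C_0\,\eta^{-3}\gamma^{-4}$ draws on average, where $C_0$ is an absolute constant.
\item[(ii)] Let $J=1+\lfloor\log_2(\max_ib_i/\min_ib_i)\rfloor$. There is an algorithm which, after an $\calO(n+J)$ set-up involving no draws, returns independent exact realisations of $T$ in expected time at most $C_1J$ each, where $C_1$ depends only on $\eta$ and $\gamma$.
\end{enumerate}
\end{theorem}

Neither hypothesis can be dropped, and \eqref{eq.cost} has the right order whenever $v\le\tau^2$ and the $c_i$ are at most $\pi\tau/2$.

\begin{theorem}
\label{thm.lower}
In (i) and (ii), let $p_i=b_i=1$ for all $i$.
\begin{enumerate}
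\item[(i)] Let $\gamma=1$ and $Q_i=\mathsf{Bernoulli}(\theta)$. An algorithm that is not given $\theta$, but is exact for all $\theta$ in some neighbourhood of $1/2$, makes at least $(1-\eta)^2n$ draws on average when $\theta=1/2$.
\item[(ii)] Let $\eta=0$ and $\mu_i=1/2$. For any exact algorithm there are $Q_1,\dots,Q_n$ for which it almost surely makes at least $n$ draws.
\item[(iii)] Let $c_i\le\pi\tau/2$ for all $i$. An algorithm that simulates $S_n+\mathsf N(0,\tau^2)$ exactly for all centred distributions with $|X_i|\le c_i$ makes, in the worst case, at least $C/(9\tau^2)$ draws on average.
\end{enumerate}
\end{theorem}

\section{Worked examples}
\label{sec.examples}

\subsection{Fixed losses with added noise}

Suppose that risk $i$ loses $b_i$ with probability $1/2$ and nothing otherwise, so that $c_i=\sigma_i=b_i/2$. Put $\rho=v/\tau^2$. Since $\sum_i\sigma_i^2\sum_{l<i}\sigma_l^2\le v^2/2$, \eqref{eq.omega} shows that the normal absorber makes at most $\rho(1+\rho)/2$ draws on average. If the noise has the same variance as the total, this is a single draw. If it has one tenth of the variance, it is $55$ draws. These figures hold for every $n$ and all insured values.

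\subsection{Random damage ratios with no added noise}

Let $p_i=b_i=\gamma=1$ and $\eta=\mu_i=1/2$, with the $Q_i$ otherwise arbitrary and unrelated. First decide which claims are uniform. Outside an event of probability $o(1/n)$ there are $n/2+o(n)$ of them. Lemma \ref{lem.uniforms} then applies with $h=1/2$, $N\sim n/4$ and $\tau^2\sim n/32$. The other claims, once centred, have $\sigma_i\le c_i=1/2$, so $C/\tau^2\to4$. As in the first example, the loop makes at most $10+o(1)$ draws on average. Splitting fails with probability $1/N$, and we then draw all of the other claims, which adds $2+o(1)$ to the average.

It remains to allow for a spent absorber. After $k$ moves, step $i$ causes a move with probability at most $(8k+1)c_i^2/(2\tau^2)$. Since $(2k+3)(8k+1)\le16(k+1)^2$, the final number of moves satisfies $\E[(k+1)^2]\le\exp(8C/\tau^2)$. A spent state therefore has probability $\calO(n^{-2})$ and adds $o(1)$ draws. Hence, as $n\to\infty$, an exact realisation of the sum of all $n$ claims needs at most $12+o(1)$ draws on average.

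\section{Exact replicates of return levels}
\label{sec.return}

Barlow and Sherlock take $D_i\sim\mathsf{Beta}(\alpha_i,\beta_i)$, so $\mu_i=\alpha_i/(\alpha_i+\beta_i)$ is known. If the parameters lie in a compact subset of $(0,\infty)^2$, the densities have a common positive lower bound on $[1/4,3/4]$. Then \eqref{eq.mixture} holds with $\gamma=1/2$ and some $\eta\le1/2$. A draw from $Q_i$ is obtained by rejection from at most two beta variates on average.

Suppose that there are $n_y$ hypothetical years and that $M$ replicates are wanted. Applying Theorem \ref{thm.main}(ii) to each year gives $Mn_y$ annual totals with the same joint distribution as under direct simulation. After the set-up, the expected time is $\calO(Mn_yJ)$. Every return-level estimate and prediction interval thus has the same distribution as under direct simulation. For comparison, the conservative method takes time $\calO(Mn_y)$ after its own linear set-up. In the standard portfolio of \citet{BS} the insured values differ by a factor of less than $25$, so $J=5$.

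The difference between exact and conservative replicates can grow with the number of years. As an idealisation, let the centred annual totals be independent $\mathsf N(0,1)$ variables. The true prediction interval for the two-year return level has width of order $n_y^{-1/2}$. If the totals are instead sampled from the best possible Chernoff bound, $e^{-t^2/2}$, the ends of the interval converge to $\pm\sqrt{2\log2}$. No improved bound on the moment generating function can close this gap.

\section{Discussion}
\label{sec.discussion}

A cost per replicate that is independent of the portfolio size does not require conservatism or approximation. It does require the expected losses: with them a bounded number of draws suffices, and without them order $n$ are needed. This parallels the empirical finding of Barlow and Sherlock that return levels respond directly to a bias in the expected damage ratios but little to unbiased perturbations.

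\subsection{The ingredients}

Treating the summands one at a time, with the first-order term removed by centring, is the idea of \citet{Lindeberg}. Lemma \ref{lem.step} expands in $\cos\omega x$ and $\sin\omega x$ in place of $1$ and $x$. The remainder is then a positive measure, which can be sampled and need not be bounded. The first relation in \eqref{eq.absorber} is an intertwining of Brownian motion with a jump chain, in the spirit of \citet{DF}. For the normal absorber it is essentially the link between squared Bessel and birth--death processes studied by \citet{MP}. Splitting is due to \citet{Nummelin}, and its retrospective form to \citet{MTY}. Extracting fair coins from the summands is the Bernoulli-part device of \citet{McDonald}. Theorem \ref{thm.lower}(i) is a standard sequential information bound.

\subsection{Limitations and open questions}

The constants in Theorem \ref{thm.absorb} are small, but the proof of Theorem \ref{thm.main} gives very large ones. The algorithms have not been implemented, and we do not claim that they would beat direct simulation on the portfolios of Barlow and Sherlock. Part (i) of Theorem \ref{thm.main} bounds only the number of draws, and we do not know whether the factor $J$ can be removed from the running time in part (ii). The best dependence on $\eta$ and $\gamma$ is also open, as is the need for the factor $1+2v/\tau^2$ in \eqref{eq.cost}.

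\begin{thebibliography}{99}
\bibitem[Austern and Mackey(2022)]{AM} Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.
\bibitem[Barlow and Sherlock(2023)]{BS} Barlow, A.~M. and Sherlock, C. (2023). Fast return-level estimates for flood insurance via an improved Bennett inequality for random variables with differing upper bounds. arXiv:2311.10001.
\bibitem[Bennett(1962)]{Bennett} Bennett, G. (1962). Probability inequalities for the sum of independent random variables. \emph{J. Amer. Statist. Assoc.}, 57:33--45.
\bibitem[Bentkus(2004)]{Bentkus} Bentkus, V. (2004). On Hoeffding's inequalities. \emph{Ann. Probab.}, 32:1650--1673.
\bibitem[Bogachev et~al.(2026)]{BNV} Bogachev, L.~V., Nuermaimaiti, R. and Voss, J. (2026). Exact sampling of almost surely finite sequences of independent events. arXiv:2611.36024.
\bibitem[Chi(2012)]{Chi} Chi, Z. (2012). On exact sampling of nonnegative infinitely divisible random variables. \emph{Adv. Appl. Probab.}, 44:842--873.
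\bibitem[Devroye(1986)]{Devroye86} Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
\bibitem[Devroye(1988)]{Devroye88} Devroye, L. (1988). Generating sums in constant average time. In \emph{Proceedings of the 1988 Winter Simulation Conference}.
\bibitem[Diaconis and Fill(1990)]{DF} Diaconis, P. and Fill, J.~A. (1990). Strong stationary times via a new form of duality. \emph{Ann. Probab.}, 18:1483--1522.
\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30.
\bibitem[Huber(2016)]{Huber} Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, 25:577--591.
\bibitem[Keane and O'Brien(1994)]{KO} Keane, M.~S. and O'Brien, G.~L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4:213--219.
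\bibitem[Lindeberg(1922)]{Lindeberg} Lindeberg, J.~W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225.
\bibitem[Lov\'asz and Vempala(2007)]{LV} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358.
\bibitem[McDonald(1979)]{McDonald} McDonald, D.~R. (1979). On local limit theorem for integer-valued random variables. \emph{Theory Probab. Appl.}, 24:613--619.
\bibitem[Miclo and Patie(2019)]{MP} Miclo, L. and Patie, P. (2019). On a gateway between continuous and discrete Bessel and Laguerre processes. \emph{Ann. H. Lebesgue}, 2:59--98.
\bibitem[Mykland et~al.(1995)]{MTY} Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. \emph{J. Amer. Statist. Assoc.}, 90:233--241.
\bibitem[Nacu and Peres(2005)]{NP} Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15:93--115.
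\bibitem[Nummelin(1978)]{Nummelin} Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. verw. Gebiete}, 43:309--318.
\bibitem[Panjer(1981)]{Panjer} Panjer, H.~H. (1981). Recursive evaluation of a family of compound distributions. \emph{ASTIN Bull.}, 12:22--26.
\bibitem[Rodr\'iguez-Aldavero and Garc\'ia-Ripoll(2026)]{RG} Rodr\'iguez-Aldavero, J.~J. and Garc\'ia-Ripoll, J.~J. (2026). High-resolution tensor-network Fourier methods for exponentially compressed non-Gaussian aggregate distributions. arXiv:2603.23106.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lem.step} to \ref{lem.uniforms} and Theorem \ref{thm.absorb}}

\subsection{Proof of Lemma \ref{lem.step}}
\begin{proof}
The functions $\sinc t$ and $t\cot t$ are even and decrease on $[0,\pi/2]$. Hence $0<w\le1$ and
\[
w(x)\cos\omega x=\sinc(\omega c)\,\omega x\cot\omega x\ge\cos\omega c .
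\]
So the $q_k$ are non-negative, and their sum is immediate.

Fix $y$. The function $F(x)=f(y-x)$ satisfies $F''(x)+\omega^2F(x)=\omega^2\tilde f(y-x)$. By variation of constants,
\[
f(y-x)=\cos(\omega x)f(y)-\frac{\sin\omega x}{\omega}f'(y)+\int_0^x\omega\sin\{\omega(x-u)\}\,\tilde f(y-u)\,du .
\]
For either sign of $x$ the integral equals $(1-\cos\omega x)\,\E[\tilde f(y-W_x)]$. Multiply by $w(x)$ and add $q_1(x)f(y-x)$ to both sides. Since $w(x)\sin(\omega x)/\omega=x\sinc(\omega c)$, this gives
\begin{multline*}
f(y-x)=\{\cos\omega c+q_0(x)\}f(y)+q_1(x)f(y-x)\\
+q_2(x)\,\E[\tilde f(y-W_x)]-x\sinc(\omega c)f'(y).
\end{multline*}
Put $x=X$ and take expectations. The last term vanishes because $\E[X]=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.absorb}}
\begin{proof}
Let $Y_i=A+\xi+S'$ be the output if the loop is stopped after at most $i$ steps, and let $s(i)$ be the state at that point. Then $Y_0$ has the distribution of $S_n+\xi_0$.

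Condition on the history before step $i$. If that step is not reached, or is of the first type, $Y_i$ and $Y_{i-1}$ clearly have the same conditional distribution. If it is of the second type, the same conclusion follows from \eqref{eq.step} and the first relation in \eqref{eq.absorber}. Hence every $Y_i$ has the distribution of $Y_0$.

Given the history, $\xi$ and $S'$ are independent and centred, and $S'$ includes every $X_l$ with $l>i$. Therefore
\[
\tau^2+v=\E[Y_i^2]\ge\E[v_{s(i)}]+\sum_{l>i}\sigma_l^2 .
\]
Now $\Omega_i^2\le(2v_{s(i-1)}-\tau^2)/\tau^4$, whether or not $s(i-1)$ is live, and \eqref{eq.omega} follows. Step $i$ makes a draw with conditional probability $\chi(\Omega_ic_i)$, where
\begin{equation}
\label{eq.chi}
\chi(t)=1-\cos(\min\{t,\pi/2\})\le t^2/2 .
\end{equation}
This gives \eqref{eq.cost}.
\end{proof}

\subsection{Proof of Lemma \ref{lem.absorbers}}
\begin{proof}
(i) Take $\tau=1$ and $e_j=x^{2j}\phi(x)$. Then
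\[
e_j''+(4j+1)e_j=2j(2j-1)e_{j-1}+e_{j+1}.
\]
Since $\int e_{j+1}=(2j+1)\int e_j$, this gives the stated transitions and, after rescaling, $v_j=(2j+1)\tau^2$. Thus \eqref{eq.absorber} holds.

(ii) Take $L=1$, and let $e_{j,m}=x^{2j}(1-x^2)^m$ on $(-1,1)$ and $0$ elsewhere. For $m\ge3$ this is twice continuously differentiable on $\mathbb R$, with
\[
e_{j,m}''=2j(2j-1)e_{j-1,m}-2m(4j+1)e_{j,m-1}+4m(m-1)e_{j+1,m-2}.
\]
Substituting $e_{j,m-1}=e_{j,m}+e_{j+1,m-1}$ and $e_{j+1,m-2}=e_{j+1,m-1}+e_{j+2,m-2}$ yields
\begin{multline*}
e_{j,m}''+2m(4j+1)e_{j,m}=2j(2j-1)e_{j-1,m}\\
+2m(2m-4j-3)e_{j+1,m-1}+4m(m-1)e_{j+2,m-2}.
\end{multline*}
For a live state the coefficients are non-negative. As $\int e_{j,m}''=0$, normalising gives the first relation in \eqref{eq.absorber}, with $\omega_{j,m}^2=2m(4j+1)/L^2\le(4j+1)/\tau^2$. The normalising constants are beta integrals, so the transition probabilities are explicit rational functions of $j$ and $m$.

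No move increases $j+m$. Under $f_{j,m}$, the variable $x^2/L^2$ is $\mathsf{Beta}(j+1/2,m+1)$, so
\[
v_{j,m}=L^2\frac{2j+1}{2j+2m+3}\ge(2j+1)\tau^2 .
\]
This gives the second relation in \eqref{eq.absorber}. Finally, $m-2j$ starts at $N$, falls by at most $6$ in a move, and is at most $2$ in a spent state.
\end{proof}

\subsection{Proof of Lemma \ref{lem.uniforms}}
\begin{proof}
Take $h=1$. By symmetry we may suppose that $0\le x<N$. The density $r$ interpolates linearly between the values $r(k)=4^{-N}\binom{2N}{N+k}$ at the integers, and $r(k)/r(k+1)=(N+k+1)/(N-k)$. By the inequality of arithmetic and geometric means, $r(x)\ge r(0)e^{-\ell(x)}$, where
\[
\ell(x)=\int_0^x2\artanh u(z)\,dz,\qquad u(z)=\frac{2\lfloor z\rfloor+1}{2N+1}.
\]
Write $2\artanh u=2u+\Delta(u)$, so that $\Delta(u)\le2u^3/\{3(1-u^2)\}$. Direct integration gives $\int_0^x2u(z)\,dz\le(x^2+1/4)/N$.

For $z<2$ we have $u\le1/3$, so this range contributes at most $21/(2N+1)^3\le1/(4N)$ to $\int\Delta$. For $z\ge2$, put $y=z/N$ and $\bar u=(2z+1)/(2N+1)\ge u(z)$. Then $y\le\bar u\le5y/4$ and $1-\bar u\ge8(1-y)/9$, whence $\Delta(u(z))\le2y^3/(1-y^2)$. Altogether,
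\[
\ell(x)\le\frac1{2N}+\int_0^x\Bigl(2y+\frac{2y^3}{1-y^2}\Bigr)dz=\frac1{2N}-N\log\Bigl(1-\frac{x^2}{N^2}\Bigr).
\]
The beta integral gives $f_{0,N}(x)=\{1+1/(2N)\}\,r(0)(1-x^2/N^2)^N$. Hence $r/f_{0,N}\ge e^{-1/N}\ge1-1/N$. The bound on $\tau^2$ holds because $2N+3\le3N$.
\end{proof}

\section{Proof of Theorem \ref{thm.main}}

\subsection{The number of draws}
\begin{proof}[Proof of (i)]
Simulate all the $I_i$, which needs no draws, and discard the risks without a claim. The claims are then summed in stages $l=1,2,\dots$.

At the start of stage $l$ we hold a running total and a set of outstanding claims. Given the past, these claims are independent. Each is $b_i$ times a known mixture of $\Unif(a_i,a_i+\gamma)$ and $Q_i$, with weight at least $\eta/l$ on the former. In particular its mean is known. Every stage preserves the distribution of the running total plus the outstanding claims and removes at least one claim, so the procedure is exact. Put
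\[
\epsilon=\frac{\eta}{l(l+1)},\quad\rho=\frac{2^{18}}{\gamma^2\epsilon},\quad N=\lceil64\rho^2\rceil,\quad G=16N,\quad K=\Bigl\lceil\frac{16G}{\epsilon}\Bigr\rceil .
\]
If at most $K$ claims are outstanding, simulate them directly and stop. Otherwise, renumber them so that $b_1\ge b_2\ge\cdots$ and proceed as follows.

\emph{Flags.} Flag each claim independently with probability $\epsilon$. A flagged claim is taken from its uniform component. An unflagged claim is taken from the remaining mixture, in which the uniform weight is at least $\eta/l-\epsilon=\eta/(l+1)$. Simulate the unflagged claims with $i\le K$ directly.

\emph{Uniform variables of a common width.} Give claim $i$ the weight $d_i=\min(b_i,b_K)^2$ and let $V=\sum_id_i$. Then $d_i\le V/K\le V/(2G)$. We can therefore form, greedily and without reference to the flags, $G$ disjoint groups whose weights lie in $[V/(2G),V/G]$.

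In a group of weight $V'$, the flagged weight has mean $\epsilon V'$ and variance at most $\epsilon V'V/K$. By Chebyshev's inequality it is at least $\epsilon V'/2$ with probability at least $1-8G/(K\epsilon)\ge1/2$. In that case the centred sum of the group's flagged claims has variance at least
\[
\sigma_0^2=\gamma^2\epsilon V/(48G).
\]
Its density, $r_1$, is a known piecewise polynomial, and is symmetric and log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \citep[Lemma 5.5]{LV}, so $r_1(0)\le1/\sigma_0$.

Let $h=\sigma_0/8$. The step function equal to $r_1(2h(k+1))$ on $2hk\le|x|<2h(k+1)$, for $k\ge0$, lies below $r_1$ and has mass at least $1-4hr_1(0)\ge1/2$. Split on this step function. After a success, the sum is the midpoint of a random step plus an independent $\Unif(-h,h)$ variable. Thus each group, independently, supplies such a uniform variable with probability at least $1/4$. By Chebyshev's inequality, fewer than $2N$ are supplied with probability at most $1/N$.

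\emph{Absorption.} If $2N$ are supplied, split by Lemma \ref{lem.uniforms}. Except with probability $1/N$, this provides a beta absorber with
\[
\tau^2\ge Nh^2/3=\gamma^2\epsilon V/147456\ge V/\rho .
\]
All other parts of the flagged claims have known distributions and are simulated without draws. Run the loop of Algorithm \ref{alg} on the centred unflagged claims with $i>K$, taking $c_i=b_i$. Add $A+\xi$, and the means of the claims that were reached, to the running total. The claims that were not reached remain outstanding. If no absorber was obtained, all the unflagged claims with $i>K$ remain outstanding.

\emph{Cost.} We have $C\le V$ and $v\le V/4$, so by \eqref{eq.cost} the loop makes at most $\rho^2$ draws on average. Every move needs a draw, so by Lemma \ref{lem.absorbers} and Markov's inequality the absorber is spent with probability at most $6\rho^2/(N-2)\le1/8$. Whatever the past, another stage is therefore needed with probability at most $2/N+1/8\le1/2$. Stage $l$ is reached with probability at most $2^{1-l}$, and then makes at most $K+\rho^2=\calO(l^6\eta^{-3}\gamma^{-4})$ draws on average. Summing over $l$ completes the proof.
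\end{proof}

\subsection{The running time}

We can no longer afford to find out which risks flood. Nor can we simply condition on the number of uniform claims, because this changes the means. We instead arrange the risks so that everything on which we condition leaves the means unchanged.

\begin{proof}[Proof of (ii)]
Divide the risks into $J$ classes according to $\lfloor\log_2(\max_lb_l/b_i)\rfloor$. It suffices to simulate one class in expected time $\calO(1)$, where constants may now depend on $\eta$ and $\gamma$. Rescale so that $b_i\in(1/2,1]$, discard any risks with $p_i=0$, and put
\[
\delta=\eta\gamma/4,\qquad h=\gamma/4,\qquad g=\lceil4/(\delta\eta)\rceil .
\]
By \eqref{eq.mixture}, the mean claim $\nu_i=b_i\mu_i$ lies in $[\delta,1]$.

\emph{Step 1: cells.} Each risk with $p_i\ge\delta/2$ forms a \emph{single cell}. The other risks are gathered greedily into \emph{packed cells} with $\sum p_i\in[\delta/2,\delta)$, leaving a remainder with $\sum p_i<\delta/2$. Let $n'$ be the number of cells.

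In a packed cell, or in the remainder, the set $\calA'$ of flooded risks can be generated as follows. Take a $\mathsf{Poisson}(1)$ number of points. Each lands on risk $i$ with probability $-\log(1-p_i)\le2p_i$, and otherwise lands nowhere. Then $\calA'$ is the set of risks that are hit. Any cell, and the remainder, can thus be simulated directly in expected time $\calO(1)$. We always simulate the remainder directly, and we do the same for all the cells if $n'<80g$.

\emph{Step 2: labels.} We give each cell a label $\Lambda\sim1+\mathsf{Poisson}(1)$ such that, given $\Lambda$, its loss lies in $[0,\Lambda]$, has its unconditional mean, and can be simulated in time $\calO(\Lambda)$. For a single cell, take $\Lambda$ independent of the loss.

For a packed cell, let $\Lambda$ be one more than the number of points. Write $\bar\nu=\sum p_i\nu_i\le\delta$ and $\nu(a)=\sum_{i\in a}\nu_i$. Independently choose a risk $i^*$ with probabilities $p_i\nu_i/\bar\nu$, and put $\calA=\calA'\cup\{i^*\}$. For any non-empty set $a$,
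\[
\Prob(\calA=a)=\sum_{i\in a}\frac{p_i\nu_i}{\bar\nu}\,\Prob\bigl(\calA'\setminus\{i\}=a\setminus\{i\}\bigr)=\frac{\nu(a)}{\bar\nu}\,\Prob(\calA'=a).
\]
Declare the flooded set to be $\calA$ with probability $\bar\nu/\nu(\calA)\le1$, and to be empty otherwise. It then has the correct distribution. Given the points and $i^*$, the mean loss is $\bar\nu$, and $|\calA|\le\Lambda$, as required.

\emph{Step 3: groups.} Consider a cell of either kind with $\Lambda=1$. It has at most one claim, which is at risk $i$ with probability $p_i$, so a claim occurs with probability at least $\delta/2$. The distribution of a claim contains, with weight $\eta/2$, the uniform distribution on a known interval of length $2h$. Since $\delta\eta/4\ge1/g$, thinning gives a \emph{flag} of probability exactly $1/g$. The loss of a flagged cell is a random midpoint plus an independent $\Unif(-h,h)$ variable.

Call a group of $g$ such cells \emph{good} if exactly one of them is flagged. This has probability $\theta_g=(1-1/g)^{g-1}\in[1/e,1/2]$, whichever cells make up the group. Given that a group is good, each of its cells is still flagged with probability $1/g$. The mean loss of the group is therefore unchanged by conditioning on its being good, and hence also by conditioning on its not being good. Either conditional distribution can be sampled by rejection in expected time $\calO(1)$.

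\emph{Step 4: one replicate.} Imagine the cells in a uniformly random order. Generate
\[
n_1\sim\mathsf{Bin}(n',1/e)\qquad\mbox{and then}\qquad n_2\sim\mathsf{Bin}(\lfloor n_1/g\rfloor,\theta_g).
\]
Give the first $n_1$ cells the label $1$ and cut them into consecutive groups of $g$. Declare the first $n_2$ groups to be good and the others not good. Fewer than $g$ of these cells are left over; simulate them directly, given their label. The last $n'-n_1$ cells have independent labels with probabilities $u_k=\Prob(\Lambda=k\mid\Lambda\ge2)$. Labels are identically distributed across cells, and types across groups, so this gives the correct joint distribution of the losses.

Let $N=\lfloor n_2/2\rfloor$. Since $\E[N]\ge n'/(2e^2g)-1$ and $\mathsf{Var}[N]=\calO(n')$, the event $N<n'/(20g)$ has probability $\calO(1/n')$. On this event, finish by direct simulation from the conditional distributions. Otherwise $N\ge4$, and we remove from the first $2N$ good groups the parts of their uniform variables that make up $R$ in \eqref{eq.R}.

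The \emph{items} are the centred losses of the groups, after this removal, and of the last $n'-n_1$ cells. Give each group an independent dummy label with distribution $(u_k)$. Conditional on the order, $n_1$ and $n_2$, the items are independent of each other and of $R$. Given its label $k$, an item has mean zero, is at most $gk$ in absolute value, and can be simulated in expected time $\calO(k)$. The class total is the sum of its known mean, $R$, the items, and the centred losses that were simulated directly.

Split $R$ by Lemma \ref{lem.uniforms}. This needs one binomial variate and a table of log-factorials. After a failure, which has probability $1/N=\calO(1/n')$, simulate the items directly. After a success, apply Algorithm \ref{alg} to the items with the beta absorber, generating each label $k$ when its item is reached and taking $c=gk$. The items are centred given their labels, so the proof of Theorem \ref{thm.absorb} applies. The output is thus exact and \eqref{eq.omega} holds. There are at most $n'$ items, each of variance $\calO(1)$, and $\tau^2\ge n'h^2/(60g)$. Hence
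\begin{equation}
\label{eq.sumomega}
\sum_i\E[\Omega_i^2]=\calO(1).
\end{equation}

\emph{Step 5: skipping.} Nothing need be known about an item that is not drawn. By \eqref{eq.chi}, the next item has label $k$ and is drawn with probability $u_k\chi(\omega gk)$. Put $\kappa=\sum_kk^2u_k$ and $\theta=\omega^2g^2\kappa/2$.

If $\theta\ge1$, visit the next item and treat it as in Step 4. If $\theta<1$, visit each item only with probability $\theta$, jumping to the next visit with one geometric variate. At a visit, choose $k$ with probability $k^2u_k/\kappa$, and draw the item with probability $2\chi(\omega gk)/(\omega gk)^2$. The product of these three probabilities is $u_k\chi(\omega gk)$, as required.

The random order is revealed only as needed. The cells of an item that is drawn, like the left-over cells, are chosen uniformly from those not yet used, at the cost of one array swap each. The initial arrangement of the array is immaterial, so it need not be restored between replicates.

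Since $\sum_kk^3u_k<\infty$, a visit takes expected time $\calO(1)$. By \eqref{eq.sumomega}, the expected time and the expected number of moves in the loop are both $\calO(1)$. By Lemma \ref{lem.absorbers} and Markov's inequality the absorber is spent with probability $\calO(1/n')$, and we then simulate the remaining items directly. Each of the three ways of falling back on direct simulation has probability $\calO(1/n')$ and expected cost $\calO(n')$. The expected time for a replicate of the class is therefore $\calO(1)$. The classes, cells, means and tables can all be prepared in time $\calO(n+J)$.
\end{proof}

\section{Proof of Theorem \ref{thm.lower}}
\begin{proof}
(i) Let $H$ be the number of draws, and suppose that $\E_{1/2}[H]<\infty$. Let $D(\theta)$ be the relative entropy of the distribution of $T$ under $1/2$ with respect to that under $\theta$. By Wald's identity, the corresponding relative entropy for the whole run is $\E_{1/2}[H]$ times that for one draw. The output is a function of the run, so
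\[
D(\theta)\le-\tfrac12\,\E_{1/2}[H]\log\{1-4(\theta-\tfrac12)^2\}.
\]
As $T$ is a sum of $n$ independent $[0,1]$-valued variables, $\log\E_\theta[e^{\lambda T}]\le\lambda\E_\theta[T]+n\lambda^2/8$ \citep{Hoeffding}. The variational formula for relative entropy then gives
\[
D(\theta)\ge\sup_\lambda\bigl\{\lambda\E_{1/2}[T]-\log\E_\theta[e^{\lambda T}]\bigr\}\ge2n(1-\eta)^2(\theta-\tfrac12)^2 .
\]
Divide by $2(\theta-1/2)^2$ and let $\theta\to1/2$.

(ii) Let $t_1,\dots,t_n$ be independent $\Unif(0,1/2)$ variables, and let each draw from $Q_i$ be $1/2\pm t_i$ with an independent fair sign. Fix the signs, the algorithm's own randomness and all $t_l$ with $l\ne i$. Neither the event that $Q_i$ is never drawn from, nor the output on that event, depends on $t_i$. An exact output almost surely has the form $n/2\pm t_1\pm\dots\pm t_n$, and a fixed number has this form for only finitely many $t_i$. So the event has probability zero. By Fubini's theorem, for almost every $(t_1,\dots,t_n)$ the algorithm almost surely draws from every $Q_i$.

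(iii) Let $H_i$ be the number of draws of $X_i$ when all the variables are identically zero. Now change $X_i$ alone, so that it equals each of $\pm c_i$ with probability $\theta/2$ and is zero otherwise. The two runs can be coupled to agree except with probability at most $\theta\,\E[H_i]$. If $Y$ denotes the output, exactness implies that $\E[\cos(Y/\tau)]$ changes by $e^{-1/2}\theta\{1-\cos(c_i/\tau)\}$. Hence
\[
\E[H_i]\ge\frac{1-\cos(c_i/\tau)}{2\sqrt e}\ge\frac{2c_i^2}{\pi^2\sqrt e\,\tau^2}\ge\frac{c_i^2}{9\tau^2},
\]
using $1-\cos t\ge4t^2/\pi^2$ on $[0,\pi/2]$. Summing over $i$ gives the result.
\end{proof}

\end{document}
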